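# The Optimal Rate of Decentralized Optimization under Non-Vanishing Quantization Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study $n$ agents that minimize the average of smooth, strongly convex functions. In each round an agent observes only a weighted sum of its neighbors' bounded signals, each perturbed by independent unbiased noise that never decays. In this setting the QDGD method of Reisizadeh, Mokhtari, Hassani and Pedarsani has mean squared error $\mathcal O(T^{-\delta})$ for every $\delta<1/2$, and later methods reach order $1/T$. We show that the best exponent achievable for all network sizes is $2$. More precisely, we determine, up to logarithmic factors, how the optimal number of rounds depends jointly on the accuracy, the noise variance, the spectral gap, the condition number and the number of agents. The algorithm works on unknown time-varying networks and needs only two moments of the noise. The lower bound on the exponent holds for all algorithms, already for scalar quadratics on a fixed undirected graph.

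## I. Introduction

Sensor networks, robot teams and distributed learning systems often have to minimize a sum of functions, each known to one node. The basic method alternates local gradient steps with averaging among neighbors [2], [3]. In practice the averages are inexact, because messages are quantized or cross noisy channels. A recent survey is [4].

The cost of this inexactness depends on what the nodes can see. If a sender knows exactly what its neighbors received, it can transmit corrections, and linear convergence is retained [5], [6]. If the links of a fixed graph can be decoded separately, coding can make them reliable [7]. Neither remedy applies directly when the sender does not see the noise and the receiver gets only a weighted sum, as in over-the-air aggregation.

The Quantized Decentralized Gradient Descent (QDGD) method [1] showed that exact convergence is possible with nothing more than this weighted sum. Its mean squared error is $\mathcal O(T^{-\delta})$ for any $\delta<1/2$. Essentially the same exponent was later obtained with diminishing step-sizes [8], on time-varying graphs [9] and over fading channels [10]. For row-stochastic weights, [11] approaches the exponent $1/3$. The fastest guarantees we know of under persistent noise are of order $1/T$, for averaging [12] and for primal-dual optimization [13]. This is the rate that the central limit theorem suggests. The authors of [1] close by asking for the fundamental trade-off between convergence rate and communication.

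We answer this question for algorithms that use the network as QDGD does. Let $\sigma^2$ be the noise variance relative to the signal range, $\gamma$ the spectral gap, $\kappa$ the condition number, and $R$ a bound on the norms of the minimizers. Our main result is that, for $\sigma^2\ge\gamma$, reaching distance $\varepsilon$ from the optimum takes

$$
\widetilde\Theta\left(\frac{\sigma^2}{\gamma^2}\,\min\left\{\frac{\kappa R}{\varepsilon},\; n+\sqrt{n\kappa}\right\}\right)\ \text{rounds}. \tag{1}
$$

In particular, mean squared error $\widetilde{\mathcal O}(T^{-2})$ is achievable for every network size. This is the rate of decentralized gradient descent with diminishing step-sizes and *no* noise [4]. On large networks no algorithm does better, even with unlimited local computation. Only the lower bound $\sqrt{n\kappa}$, which matters when $\kappa\gg n$, needs an oracle model and high dimension. The gain over $1/T$ comes from the independence of the noise across nodes, which [1] assumes but does not use. Without independence, we show that $1/T$ cannot be beaten on large networks.

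Several ingredients are borrowed. Modulo encoding of nearby states appears in [14], random rotations in [15], and recovery of a sum from modular residues in [16]. Our gradient estimator combines nested variance reduction [17] with the binary counter of [18], and our outer loop is an accelerated proximal point method [19]. Rare large errors are used for lower bounds on unbiased compression in [20]. That one noisy source needs about $n$ rounds to be heard is known for rumor spreading [21]. Our chain of hard functions is adapted from [22].

To our knowledge, two things are new besides (1). The first is an averaging protocol whose cost is linear, rather than quadratic, in the inverse accuracy for every $n$. The second is a coupling in which unbiased noise hides a whole group of nodes, together with every node that learns about them.

**Notation.** Norms are Euclidean, a bar denotes an average over nodes, and $\Pi_r$ is the projection onto the ball of radius $r$ about the origin. Scalar functions act on vectors coordinatewise. The letters $c,C$ denote positive absolute constants. "With high probability" (w.h.p.) means with probability at least $1-\rho$, for a prescribed $\rho\in(0,1/2)$. The symbols $\widetilde{\mathcal O}$ and $\widetilde\Theta$ hide a fixed power of the logarithm of the parameters, including $n$, the dimension, $1/\rho$ and the inverse relative accuracy.

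**Paper Organization.** Section II gives the model and Section III the algorithm. Section IV proves the upper bound in (1), and Section V the lower bound. Section VI concludes. Technical proofs are in the appendices.

## II. Problem Formulation

Each of $n\ge2$ nodes holds a function $f_i:\mathbb R^p\to\mathbb R$. Every node must approximate

$$
x^*=\arg\min_{x\in\mathbb R^p} f(x),\qquad f(x)=\frac1n\sum_{i=1}^n f_i(x).
$$

In round $t$, node $j$ chooses a signal $u_{j,t}\in\mathbb R^p$ with $\|u_{j,t}\|\le1$. A random quantizer turns it into $z_{j,t}=u_{j,t}+\xi_{j,t}$. Node $i$ then observes

$$
y_{i,t}=w_{ii,t}\,u_{i,t}+\sum_{j\ne i}w_{ij,t}\,z_{j,t}+\nu_{i,t}. \tag{2}
$$

Here $W_t=[w_{ij,t}]$ is the weight matrix and $\nu_{i,t}$ is an optional receiver noise. All our lower bounds have $\nu=0$. A node sees neither its own quantized signal nor the separate terms of (2). QDGD has this form: it sends its current iterate and moves a small step toward $y_{i,t}$. Reception through a noisy weighted sum is also the model of [9].

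Some bound on the signals is necessary, since otherwise scaling them up would make the noise negligible. An unbiased quantizer with finitely many outputs has a bounded range in any case. We normalize the range to one.

An *algorithm* is any rule by which each node computes its signals and its output from its function, its observations and random draws. The draws may be private or shared by all nodes, and each new draw is independent of the past. The nodes know $n$, $p$ and the constants $L,\mu,R,\sigma,\gamma$ of Section IV. Our algorithm does not know the weights or the law of the noise.

**Example 1.** The model covers both quantizer classes of [1]: variance at most $\sigma^2$, and variance at most $\sigma^2\|u\|^2$. Through $\nu$ it covers additive channel noise. It also covers a receiver that hears one anonymous neighbor $j$, drawn with probability $w_{ij,t}$.

## III. FDGD Algorithm

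We call the method Folded Decentralized Gradient Descent (FDGD), because the nodes transmit their states folded modulo one. Define

$$
\psi(s)=s-\lfloor s+\tfrac12\rfloor,\qquad \chi(s)=\frac{\arcsin(\sin 2\pi s)}{2\pi},\qquad \Lambda=\sqrt{2\log(2np/\rho)},\qquad S=\frac{\sigma^2}{\gamma^2}.
$$

The sawtooth $\psi$ has slope one between its jumps at $\mathbb Z+\frac12$. The triangle wave $\chi$ is $1$-periodic, $1$-Lipschitz, and equal to the identity on $[-\frac14,\frac14]$. FDGD has four layers.

**1) Gossip$(H,\eta)$.** The parameters satisfy $H\ge1$ and $0<\eta\le\frac12$. Node $i$ has an input $v_i=v_{i,0}$ with $\|v_i\|\le\frac12$. For $T_0$ rounds it runs a clipped version of the consensus step of QDGD,

$$
u_{i,t}=\Pi_1(v_{i,t}),\qquad v_{i,t+1}=(1-\tau)v_{i,t}+\tau\,\Pi_M(y_{i,t}), \tag{3}
$$

and returns $\hat v_i=v_{i,T_0}$. With $\ell=C\log\frac{nSH}{\eta\rho}$, we set

$$
\tau=\frac{\gamma\eta^2}{100\,\ell^2\sigma^2H},\qquad M=\frac{\eta}{8\tau\ell},\qquad T_0=\left\lceil\frac{2\ell}{\tau\gamma}\right\rceil. \tag{4}
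$$

**2) Agree$(\delta)$.** Here $\delta\in(0,1)$ and node $i$ has an input $a_i$ with $\|a_i\|\le1$. Set $H=1200\max\{1/\delta,\,1/(n\delta^2)\}$ and $\eta=1/(80\Lambda)$. Start from $x_i=a_i$ and $r=2$. In one *stage*, the nodes draw a shared uniformly random orthogonal matrix $U$ and form

$$
\phi_i=\frac{\sqrt p\,Ux_i}{10\Lambda r},\qquad v_i^0=\frac{\psi(\phi_i)}{\sqrt p},\qquad v_i^1=\frac{\psi(\phi_i+\frac12\mathbf 1)}{\sqrt p}.
$$

They run Gossip$(H,\eta)$ on $(v_i^0)$ and then on $(v_i^1)$. Let $P_i^0$ be the projection onto the coordinates where $|\psi(\phi_i)|\le\frac14$, and let $P_i^1=I-P_i^0$. The stage ends with

$$
x_i\leftarrow x_i+10\Lambda r\,U^\top\sum_{b=0}^1P_i^b(\hat v_i^b-v_i^b),\qquad r\leftarrow r/2. \tag{5}
$$

Once $r\le\rho/(2Hp^{3/2})$, each node rounds $x_i$ to a cubic grid of spacing $1/(H\sqrt p)$ with a shared uniform shift. The result is a *candidate*. The nodes produce $\lceil4\log(1/\rho)\rceil$ candidates, each time starting afresh. They return the first candidate that lies within $2\delta/3$ of more than half of the candidates.

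**3) Average$(a_i;\,r,\delta)$.** The inputs satisfy $\|a_i\|\le r$, and $\delta<r$ is the target error. Rescale so that $r=1$. If $\delta\ge1/n$, run Agree$(\delta)$. Otherwise start from $\hat a=0$ and repeat the following step until $r\le\delta$. Draw a new $U$, and run Agree$(1/(8\Lambda n))$ on the inputs $\psi(\phi_i)/\sqrt p$, where $\phi_i=\sqrt p\,U(a_i-\hat a)/(4\Lambda nr)$. With $\hat v$ denoting its output, set

$$
\hat a\leftarrow\hat a+\frac{4\Lambda r}{\sqrt p}\,U^\top\chi(n\sqrt p\,\hat v),\qquad r\leftarrow r/2. \tag{6}
$$

**4) Solve.** The last layer is normalized gradient descent, shown in Algorithm 1. There $\kappa=L/\mu$, and $k^-$ is the integer obtained by clearing the lowest nonzero binary digit of $k$.

> **Algorithm 1: Solve$(x,G,\varepsilon)$ at node $i$**
>
> 1. Set $K=\lfloor16\kappa\rfloor$, $b=\lceil\log_2(K+1)\rceil$ and $\omega=G$.
> 2. If $\omega\le\mu\varepsilon$, return $x$.
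> 3. Halve $\omega$. Set $\delta=\omega/(4b+4)$, $k=0$ and $x_0=x$.
> 4. Set $g_0=\text{Average}(\nabla f_i(x_0);\,2G+2\kappa\omega,\,\delta)$.
> 5. If $\|g_k\|\le3\omega/4$, set $x=x_k$ and go to line 2.
> 6. Set $x_{k+1}=x_k-\frac{\omega}{2L}\,g_k/\|g_k\|$, and increase $k$ by one.
> 7. Set $g_k=g_{k^-}+\text{Average}(\nabla f_i(x_k)-\nabla f_i(x_{k^-});\,(k-k^-)\omega/2,\,\delta)$, and go to line 5.

If $\kappa\le n$, FDGD is Solve$(0,LR,\varepsilon)$. If $\kappa>n$, it calls Solve inside the momentum loop (8) of Section IV-A.

**Remark 1.** Here is why $T$ rounds give error about $S/T$. Clipping causes a bias of this order. The remaining errors are much larger at each node, but independence makes their network average of order $\sqrt{S/(nT)}$. Folding lets the nodes zoom in on that average. If this second error exceeds $S/T$, then it is below $1/n$. In that case sums can be read modulo one, and (6) removes the error.

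## IV. Convergence Analysis

We make three assumptions.

**Assumption 1.** Each $f_i$ is $L$-smooth and $\mu$-strongly convex. The minimizers of $f,f_1,\dots,f_n$ have norm at most $R$.

**Assumption 2.** Let $\mathcal F_t$ be the history up to the choice of the signals of round $t$, including any randomness used by the noise in earlier rounds. Given $\mathcal F_t$, the $2n$ vectors $\xi_{i,t},\nu_{i,t}$ are independent, have mean zero, and have expected squared norm at most $\sigma^2$.

**Assumption 3.** The matrices $W_t$ are deterministic, nonnegative and doubly stochastic. For some $\gamma\in(0,1]$ they satisfy $v^\top(I-W_t)v\ge\gamma\|v\|^2$ for all $v\perp\mathbf 1$.

For a fixed symmetric matrix, Assumption 3 holds with the spectral gap used in [1]. Throughout we suppose that $\sigma^2\ge\gamma$, so that $S\ge1$. For smaller noise, the upper bounds hold with $\gamma$ in place of $\sigma^2$. We write

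$$
N=\kappa R/\varepsilon .
$$

**Theorem 1.** Let Assumptions 1–3 hold and let $0<\varepsilon\le R$. FDGD stops after

$$
\widetilde{\mathcal O}\big(S\min\{N,\;n+\sqrt{n\kappa}\}\big)
$$

rounds, and w.h.p. all nodes return the same point, which is within $\varepsilon$ of $x^*$. A node evaluates at most one gradient per round.

To compare with [1], fix a horizon $T$. Take $\varepsilon=S\kappa R/T$ times a sufficiently large logarithmic factor, take $\rho=\varepsilon^2/(4R^2)$, and project the output onto the ball of radius $R$. (If this $\varepsilon$ exceeds $R$, output zero.) The mean squared error is then at most $2\varepsilon^2$, so every node satisfies

$$
\mathbb E\|x_{i,T}-x^*\|^2\le\widetilde{\mathcal O}\left(\frac{\sigma^4\kappa^2R^2}{\gamma^4\,T^2}\right). \tag{7}
$$

The network size and the dimension enter (7) only through logarithms. For fixed problem parameters, the second term in Theorem 1 shows that the error eventually falls faster than any power of $T$.

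### A. Proof of Theorem 1

There is one lemma for each layer. The first separates the error at a single node from the much smaller error in the network average.

**Lemma 1.** Gossip$(H,\eta)$ takes $\widetilde{\mathcal O}(SH/\eta^2)$ rounds. There is an event $\mathcal E$ of probability at least $1-\rho$ on which $\max_i\|\hat v_i-\bar v\|\le\eta$. Moreover, for any matrices $P_i$ of operator norm at most one that are fixed before the run,

$$
\mathbb E\left[\mathbf 1_{\mathcal E}\,\Big\|\frac1n\sum_iP_i(\hat v_i-\bar v)\Big\|\right]\le\eta\theta,\qquad\text{where }\ \theta=\frac1H+\frac1{\sqrt{nH}}.
$$

*Proof.* See Appendix A.

**Lemma 2.** Agree$(\delta)$ takes $\widetilde{\mathcal O}(S\max\{1/\delta,1/(n\delta^2)\})$ rounds. W.h.p. all nodes return the same vector, within $\delta$ of $\bar a$.

**Lemma 3.** Average$(a_i;r,\delta)$ takes $\widetilde{\mathcal O}(S\min\{n,r/\delta\})$ rounds. W.h.p. all nodes return the same vector, within $\delta$ of $\bar a$.

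*Proof of Lemmas 2 and 3.* See Appendix B.

Because this cost is linear in $r/\delta$, the gradient differences in line 7 cost only $\widetilde{\mathcal O}(S)$ rounds per step on average.

**Lemma 4.** Let the $f_i$ be $L$-smooth and $\mu$-strongly convex. Suppose that $\max_i\|\nabla f_i(x)\|\le G$ and $\|x-x^*\|\le G/L$. Then w.h.p. Solve$(x,G,\varepsilon)$ stops within

$$
\widetilde{\mathcal O}\big(S(\kappa+\min\{n,G/(\mu\varepsilon)\})\big)
$$

rounds at a common point where $\|\nabla f\|\le\mu\varepsilon$. This point is within $\varepsilon$ of $x^*$.

*Proof.* See Appendix C.

Each layer calls the one below polynomially many times. Dividing $\rho$ by the number of calls changes only logarithms, so we may assume that all calls succeed. In any event the nodes halt when the stated number of rounds has elapsed.

Suppose first that $\kappa\le n$. Assumption 1 lets us apply Lemma 4 with $x=0$ and $G=LR$. Since also $\kappa\le N$, the cost is $\widetilde{\mathcal O}(S\min\{n,N\})$, as required.

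Now let $\kappa>n$. Put $\lambda=L/n$ and $\zeta=\sqrt{n/(2\kappa)}$. Starting from $x_0=\tilde x_0=0$, FDGD iterates

$$
x_k\approx\arg\min_x\Big\{f(x)+\frac\lambda2\|x-\tilde x_{k-1}\|^2\Big\},\qquad \tilde x_k=x_k+\frac{1-\zeta}{1+\zeta}(x_k-x_{k-1}). \tag{8}
$$

It performs $K'=\lceil\frac2\zeta\log\frac{4R}{\zeta\varepsilon}\rceil$ steps. Each minimizer is computed by Solve, started at $\tilde x_{k-1}$, to distance $\varepsilon'=\zeta^2\varepsilon/(4K')$.

Let $F(y)=\min_x\{f(x)+\frac\lambda2\|x-y\|^2\}$. This function is $\lambda$-smooth and is minimized at $x^*$. It is $\mu'$-strongly convex with $\mu'=\mu/2=\lambda\zeta^2$, because $\lambda\mu/(\lambda+\mu)\ge\mu/2$. The exact minimizer in (8) is $\tilde x_{k-1}-\nabla F(\tilde x_{k-1})/\lambda$. Thus (8) is Nesterov's method for $F$, with gradient errors $e_j$ of norm at most $\lambda\varepsilon'$. For this method, [23, Proposition 4] gives

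$$
F(x_k)-F(x^*)\le(1-\zeta)^k\Big(\sqrt{2(F(x_0)-F(x^*))}+\sqrt{2/\mu'}\sum_{j=1}^k\|e_j\|(1-\zeta)^{-j/2}\Big)^2 .
$$

Using strong convexity and $2(F(x_0)-F(x^*))\le\lambda R^2$, we get

$$
\|x_k-x^*\|\le\frac{\sqrt2}{\zeta}(1-\zeta)^{k/2}R+\frac{2k\varepsilon'}{\zeta^2}. \tag{9}
$$

At $k=K'$ the right side is at most $\varepsilon$.

It remains to justify the calls to Solve, which we do by induction on $k$. By (9), $\|x_k-x^*\|\le3\sqrt\kappa R$, and hence $\|\tilde x_k-x^*\|\le9\sqrt\kappa R$. The next subproblem has its minimizer at distance $\|\nabla F(\tilde x_k)\|/\lambda\le9\sqrt\kappa R$ from $\tilde x_k$. Its local gradients at $\tilde x_k$ have norm at most $11\sqrt\kappa LR$. Its smoothness constant is at most $2L$ and its condition number is at most $n+1$. Lemma 4 therefore applies with $G=18\sqrt\kappa LR$, at a cost of $\widetilde{\mathcal O}(Sn)$ rounds.

The total is $\widetilde{\mathcal O}(SnK')=\widetilde{\mathcal O}(S\sqrt{n\kappa})$. Since $\sqrt{n\kappa}\le\kappa\le N$, the theorem follows. ∎

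## V. Fundamental Trade-off between Accuracy and Communication

We say that an algorithm is *$\varepsilon$-accurate* if, for all objectives in Assumption 1 and all noise under consideration, each node's output is within $\varepsilon$ of $x^*$ with probability at least $3/4$. In this section the algorithm may know the weights.

**Theorem 2.** Let $\gamma\le1/6$ and $\varepsilon\le R/4$. Let $n$ be even, with $\min\{n,N\}\ge18$. There is a fixed symmetric matrix satisfying Assumption 3 on which the following holds for every $T$-round algorithm that is $\varepsilon$-accurate under Assumption 2.

(a) In every dimension, $T\ge cS\min\{n,N\}$.

(b) Suppose that $\kappa\ge16n$, and that each node accesses its function only through at most $B\ge2$ value-and-gradient queries, at points of norm at most $BR$. If $p\ge C\kappa^{3/2}B^2\log(\kappa B)$, then $T\ge cS\sqrt{n\kappa}$.

If $\kappa<16n$, part (a) matches Theorem 1. Otherwise part (b) does, and FDGD is an algorithm of the kind it covers, with $B$ polynomial in $N$. This establishes (1). Part (a) also shows that (7) is tight up to logarithms for $CS\kappa\le T\le cSn$.

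### A. Proof of Theorem 2

Let $m=n/2$ and $\beta=3\gamma\le\frac12$. The network is a clique of *core* nodes $1,\dots,m$, with a pendant node $i'$ attached to each core node $i$. Listing the core first, we take

$$
W=\begin{pmatrix}(\frac12-\beta)I+\frac\beta m\mathbf 1\mathbf 1^\top&\frac12I\\[2pt] \frac12I&\frac12I\end{pmatrix}. \tag{10}
$$

On vectors that are constant on each block, $I-W$ has eigenvalues $0$ and $1$. On the orthogonal complement it splits into $2\times2$ blocks with determinant $\beta/2$ and trace $1+\beta$. Their eigenvalues are at least $\beta/(2+2\beta)\ge\gamma$, so Assumption 3 holds.

We put noise only on the pendant nodes. Then

$$
y_i=(\tfrac12-\beta)u_i+\frac\beta m\sum_{j=1}^mu_j+\tfrac12(u_{i'}+\xi_{i'}),\qquad y_{i'}=\tfrac12(u_i+u_{i'}). \tag{11}
$$

Let $q\in(0,1]$, and let $D_t$ be an $\mathcal F_t$-measurable vector with $4\|D_t\|^2\le q\sigma^2$. To *mask* $D_t$ means to draw, independently for each $i$,

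$$
\xi_{i',t}=\begin{cases}-2D_t&\text{with probability }1-q,\\ 2D_t(1-q)/q&\text{with probability }q.\end{cases} \tag{12}
$$

We call the second outcome a *spike*. This noise has mean zero and second moment $4\|D_t\|^2(1-q)/q\le\sigma^2$, so it satisfies Assumption 2. Unless the pair $\{i,i'\}$ gets a spike, the noise subtracts exactly $D_t$ from $y_i$.

A fraction $\alpha$ of the core can be masked with spike probability of order $\alpha^2/S$. A node that gets a spike may learn what is being hidden, so from then on we mask it too. The masked group then takes about $S/\alpha$ rounds to double.

**Lemma 5.** On the network (10), let two collections of objectives differ only at $k\ge1$ core nodes, where $\alpha=k/m\le1/3$. Let $T\le\sigma^2/(256\beta^2\alpha)$. For every $T$-round algorithm, there are noise processes satisfying Assumption 2, one for each collection, and a coupling of the two executions with the following property. Each of the other core nodes returns the same output in both executions with probability at least $2/3$.

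*Proof.* See Appendix D.

To prove (a), fix a unit vector $e$ and let $k=\lceil2n/N\rceil$. Then $\alpha\le6/\min\{n,N\}\le1/3$. Give $k$ core nodes the function $\frac L2\|x\mp Re\|^2$, and give all other nodes $\frac\mu2\|x\|^2$. Both choices of sign satisfy Assumption 1. The two optima are

$$
x^*_\pm=\pm\frac{k\kappa}{k\kappa+n-k}\,Re .
$$

Since $k\kappa/n\ge2\varepsilon/R$ and $\varepsilon\le R/4$, they have norm at least $4\varepsilon/3$. So no point is within $\varepsilon$ of both.

Under any coupling, a node of an $\varepsilon$-accurate algorithm is correct in both executions with probability at least $1/2$. Its two outputs therefore agree with probability at most $1/2$. By Lemma 5, $T>\sigma^2/(256\beta^2\alpha)\ge cS\min\{n,N\}$.

Part (b) is proved in Appendix E. ∎

### B. Extension to fixed quantizers and dependent noise

The noise (12) depends on the history. The next theorem shows that the exponent $2$ cannot be improved for all network sizes even with a fixed, known quantizer: take $n$ close to $N/2$. It also shows that independence is essential.

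**Theorem 3.** Let $p=1$, and let $\gamma,\varepsilon,n$ be as in Theorem 2. Consider an $\varepsilon$-accurate algorithm with $T$ rounds.

(a) If $n\le N/2$ and every quantizer on the network (10) adds independent $\mathcal N(0,\sigma^2)$ noise, then $T\ge cSn$.

(b) Let $n\le N/2$ and $\sigma\ge2$, and let every quantizer output $\pm\sigma$ with probabilities $(1\pm u/\sigma)/2$. On the complete bipartite graph with equal sides, $T\ge c\sigma^2n$, even if each node sees the full unlabeled list of its neighbors' messages.

(c) If independence across nodes is dropped from Assumption 2, then $T\ge cS\min\{n,N\}^2$ on the network (10).

*Proof.* See Appendix F.

### C. Extension to convex objectives

**Corollary 1.** Let Assumptions 1–3 hold with $\mu=0$, where $f$ and each $f_i$ have some minimizer of norm at most $R$. Let $N'=LR^2/\varepsilon\ge30$. W.h.p. the nodes can find a common point with $f(x)-\min f\le\varepsilon$ in $\widetilde{\mathcal O}(SN')$ rounds. For $\gamma\le1/6$ and even $n\ge N'$, every algorithm that reaches this accuracy at each node with probability $3/4$ needs $cSN'$ rounds in the worst case.

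*Proof.* Add $\frac\mu2\|x\|^2$ to each $f_i$, now with $\mu=\varepsilon/R^2$. This keeps the minimizers in the ball. Lemma 4, with $G=(L+\mu)R$ and accuracy $R$, gives a point where the regularized gradient has norm at most $\mu R$. This point is $\varepsilon/2$-optimal for the regularized problem, and hence $\varepsilon$-optimal for $f$.

For the lower bound, give $k=\lceil4n/N'\rceil$ core nodes the function $\frac L2\|x\mp Re\|^2$, and give the other nodes zero. Every $\varepsilon$-optimal point is within $R/\sqrt2$ of $\pm Re$, so no point serves both signs. Apply Lemma 5 with $\alpha\le10/N'$. ∎

## VI. Conclusion

When nodes observe only noisy weighted sums of bounded signals, the optimal number of rounds is given by (1). The best mean squared error attainable for all network sizes is of order $T^{-2}$, up to logarithms. On worst-case networks, faster convergence begins only after about $n\sigma^2/\gamma^2$ rounds.

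FDGD uses shared randomness and the exact value of $n$. Its constants are large, and we have not tested it numerically. It would be useful to find a simpler method with the same rate. The exact logarithmic factors, the low-noise regime $\sigma^2<\gamma$, and nonsmooth objectives are left open.

## Appendix A: Proof of Lemma 1

We use two known inequalities.

- **Pinelis** [24, Theorem 3.4, in Bernstein form]. Let a martingale in a Euclidean space start at zero. Suppose that its increments have norm at most $a$ and that their conditional second moments sum to at most $V$. Then its norm reaches $r$ with probability at most $2\exp(-r^2/(2V+2ar/3))$.
- **Efron–Stein** [25, Theorem 3.1, summed over coordinates]. If a vector-valued function of independent vectors $X_k$ is $1$-Lipschitz in each argument, its total variance is at most $\sum_k\mathbb E\|X_k-\mathbb EX_k\|^2$.

By (4) and $\sigma^2\ge\gamma$, we have $\tau\le\frac12$, $M\ge2$, and

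$$
H/\eta\le T_0\le3\ell/(\tau\gamma)=300\,\ell^3SH/\eta^2 .
$$

Choose the constant in $\ell$ so that $e^\ell\ge2nT_0/\rho$.

*One round.* Write $y_{i,t}=s_{i,t}+e_{i,t}$, where $s_{i,t}=\sum_jw_{ij,t}u_{j,t}$. Then $\|s_{i,t}\|\le1$. Given $\mathcal F_t$, the noise $e_{i,t}$ has mean zero and second moment at most $2\sigma^2$. Decompose

$$
\Pi_M(y_{i,t})=s_{i,t}+b_{i,t}+d_{i,t},\qquad b_{i,t}=\mathbb E[\Pi_M(y_{i,t})-y_{i,t}\mid\mathcal F_t].
$$

Since $(x-a)_+\le x^2/(4a)$ for $a>0$,

$$
\|b_{i,t}\|\le\mathbb E\big[(\|e_{i,t}\|-(M-1))_+\mid\mathcal F_t\big]\le\sigma^2/M .
$$

The term $d_{i,t}$ has conditional mean zero and norm at most $2M$. Its conditional second moment is at most $2\sigma^2$, because $\Pi_M$ is nonexpansive and fixes $s_{i,t}$.

*The linear recursion.* Let $A_t=(1-\tau)I+\tau W_t$ and $\Phi_{t,s}=A_{t-1}\cdots A_s$, with $\Phi_{t,t}=I$. These matrices are doubly stochastic and act on the node index. Define

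$$
v_t^\circ=\Phi_{t,0}v_0+\tau\sum_{s<t}\Phi_{t,s+1}b_s+\tau\sum_{s<t}\Phi_{t,s+1}d_s. \tag{13}
$$

For $t\le T_0$ and at every node, the first term has norm at most $\frac12$. The second has norm at most $\tau T_0\sigma^2/M\le\eta/(4H)$.

For fixed $i$ and $t$, the third term is a martingale sum. Its increments have norm at most $2\tau M=\eta/(4\ell)$, and their conditional second moments sum to at most

$$
V=2\sigma^2\tau^2T_0\le\eta^2/(16\ell H).
$$

By Pinelis' inequality, its norm exceeds $\eta/2$ with probability at most $2e^{-\ell}$. Let $\mathcal E$ be the event that this happens for no $i$ and no $t\le T_0$. Then $\mathbb P(\mathcal E)\ge1-\rho$. On $\mathcal E$ we have $\|v^\circ_{i,t}\|\le\frac12+\frac34\eta<1$. By induction on $t$, the projection $\Pi_1$ in (3) is inactive and $v_t=v_t^\circ$.

For $v\perp\mathbf 1$, Assumption 3 and $\|W_tv\|\le\|v\|$ give

$$
\|A_tv\|^2\le(1-2\tau(1-\tau)\gamma)\|v\|^2\le(1-\tau\gamma)\|v\|^2 .
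$$

So at time $T_0$ the first term of (13) is within $\sqrt n\,e^{-\ell}/2\le\eta/(4H)$ of $\bar v$ at every node. Adding the three bounds gives $\|\hat v_i-\bar v\|\le\eta$ on $\mathcal E$.

*The network average.* The first two terms of (13) contribute at most $\eta/(2H)$ to the norm of $\frac1n\sum_iP_i(\hat v_i-\bar v)$. The third contributes

$$
Z=\frac\tau n\sum_{s<T_0}\sum_l\Gamma_{l,s}d_{l,s},\qquad \Gamma_{l,s}=\sum_i(\Phi_{T_0,s+1})_{il}P_i .
$$

Column sums equal one, so $\|\Gamma_{l,s}\|\le1$. For the same reason, given $\mathcal F_s$, the vector $\sum_l\Gamma_{l,s}\Pi_M(y_{l,s})$ is $1$-Lipschitz in each $\xi_{j,s}$ and each $\nu_{j,s}$. By Efron–Stein, its conditional variance is at most $2n\sigma^2$. Martingale increments are orthogonal, so $\mathbb E\|Z\|^2\le V/n\le\eta^2/(nH)$. The lemma follows. ∎

## Appendix B: Proofs of Lemmas 2 and 3

For a uniform unit vector $v\in\mathbb R^p$ and a fixed $x\neq0$, the spherical cap bound [26, Lemma 2.2] gives

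$$
\mathbb P\big(|\langle v,x\rangle|\ge s\|x\|\big)\le2e^{-ps^2/2}. \tag{14}
$$

Hence, for any $n$ vectors fixed before $U$ is drawn, w.h.p. each of them satisfies $\|Ux\|_\infty\le\Lambda\|x\|/\sqrt p$.

*Proof of Lemma 2.* We show that $\max_i\|x_i-\bar x\|\le r$ at the start of every stage. This holds initially.

Suppose that it holds at some stage. Then w.h.p. $\|\phi_i-\phi_j\|_\infty\le\frac15$ for all $i,j$. On the coordinates selected by $P_i^b$, the vector $\phi_i+\frac b2\mathbf 1$ is at distance at least $\frac14$ from the jumps of $\psi$. Therefore $P_i^b(v_j^b-v_i^b)=P_i^b(\phi_j-\phi_i)/\sqrt p$ for every $j$. Averaging over $j$ and summing over $b$ gives

$$
10\Lambda r\,U^\top\sum_bP_i^b(\bar v^b-v_i^b)=\bar x-x_i .
$$

So the updated value $x_i^+$ in (5) satisfies

$$
x_i^+-\bar x=10\Lambda r\,U^\top\sum_bP_i^b(\hat v_i^b-\bar v^b).
$$

Call the stage *good* if the bound on $\phi_i-\phi_j$ holds and both runs of Gossip satisfy their event $\mathcal E$. Since $20\Lambda\eta=\frac14$, Lemma 1 gives $\|x_i^+-\bar x\|\le r/4$ in a good stage. Hence $\|x_i^+-\bar x^+\|\le r/2$, which continues the induction. Lemma 1 also gives, conditionally on the past,

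$$
\mathbb E\big[\mathbf 1_{\rm good}\|\bar x^+-\bar x\|\big]\le r\theta/4 .
$$

The radii sum to at most $4$. By Markov's inequality, the probability that all stages are good and yet the final mean is more than $10\theta$ from $\bar a$ is at most $1/10$.

After the last stage, the nodes' values in each coordinate span an interval of length at most $2r$. The shifted grid rounds two nodes differently with probability at most $2rHp^{3/2}\le\rho$. Otherwise the common candidate is within $r+1/(2H)\le\theta$ of the final mean.

The choice of $H$ gives $11\theta\le\delta/3$. So w.h.p. all stages are good and all candidates are common. Given the past, each candidate has probability at most $1/10$ of being produced in this way and yet lying more than $\delta/3$ from $\bar a$. By the Azuma–Hoeffding inequality, w.h.p. more than half of the candidates are within $\delta/3$ of $\bar a$.

Each such candidate passes the selection test. Any candidate that passes is within $2\delta/3$ of one of them, and hence within $\delta$ of $\bar a$. There are polylogarithmically many runs of Gossip, each of $\widetilde{\mathcal O}(SH)$ rounds. ∎

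*Proof of Lemma 3.* For $\delta\ge1/n$, after rescaling, the claim is Lemma 2. Otherwise we show that $\|\hat a-\bar a\|\le r$ throughout. This holds initially.

Suppose that it holds before a step. Then w.h.p. the vector

$$
\Theta=\sum_i\phi_i=\frac{\sqrt p\,U(\bar a-\hat a)}{4\Lambda r}
$$

lies in $[-\frac14,\frac14]^p$. Let $\bar v$ be the mean of the inputs to Agree. Then $n\sqrt p\,\bar v=\sum_i\psi(\phi_i)$ differs from $\Theta$ by an integer vector, so $\chi(n\sqrt p\,\bar v)=\Theta$. With $\bar v$ in place of $\hat v$, the update (6) would thus return $\bar a$ exactly. Since $\chi$ is $1$-Lipschitz, the new error is at most $4\Lambda rn\|\hat v-\bar v\|\le r/2$.

There are $\lceil\log_2(1/\delta)\rceil$ steps. By Lemma 2, each takes $\widetilde{\mathcal O}(Sn)$ rounds. ∎

## Appendix C: Proof of Lemma 4

The hypotheses give $\|\nabla f_i(x^*)\|\le2G$. We show that $\|\nabla f(x)\|\le\omega$ whenever line 2 is reached. This holds initially.

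After $\omega$ is halved, we have $\|\nabla f(x_0)\|\le2\omega$. Strong convexity gives

$$
\|x_0-x^*\|\le2\omega/\mu,\qquad f(x_0)-f(x^*)\le2\omega^2/\mu .
$$

Thus the radius in line 4 is valid. The radius in line 7 is valid because every step has length $\omega/(2L)$.

For $k\le K$, the estimate $g_k$ is a sum of at most $b+1$ outputs of Average, whose exact values telescope to $\nabla f(x_k)$. Hence $\|g_k-\nabla f(x_k)\|\le\omega/4$. If $\|g_k\|>3\omega/4$, then $\langle\nabla f(x_k),g_k/\|g_k\|\rangle>\omega/2$, and smoothness gives

$$
f(x_{k+1})<f(x_k)-\frac{\omega^2}{4L}+\frac{\omega^2}{8L}=f(x_k)-\frac{\omega^2}{8L}.
$$

Since $K+1>16\kappa$, there cannot be $K+1$ such steps. So the test in line 5 succeeds at some $k\le K$, where $\|\nabla f(x_k)\|\le\omega$. This proves the invariant, and with it the accuracy claim.

For the cost, note that $\omega>\mu\varepsilon/2$ in every pass. By Lemma 3, line 4 takes $\widetilde{\mathcal O}(S\min\{n,\kappa+G/(\mu\varepsilon)\})$ rounds, and line 7 takes $\widetilde{\mathcal O}(S(k-k^-))$ rounds. For each $j<b$, at most $K/2^j$ indices $k\le K$ have $k-k^-=2^j$. Therefore $\sum_{k\le K}(k-k^-)\le bK$. The number of passes is logarithmic, which completes the proof. ∎

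## Appendix D: Proof of Lemma 5

We may assume $T\ge1$. Put $q=64\beta^2\alpha^2/\sigma^2$, so that $Tq\le\alpha/4$. Use the same random draws of the algorithm in both executions.

The first execution has no noise. Its signals $u^{(1)}_{j,t}$ depend only on the draws made so far, so they are measurable with respect to the history of the second execution.

In the second execution, toss a spike coin of probability $q$ for every pair in every round. Call a pair *marked* if it contains one of the $k$ modified nodes or has had a spike in an earlier round. While at most $2k$ pairs are marked, use (12) to mask

$$
D_t=\frac\beta m\sum_{j=1}^m\big(u^{(2)}_{j,t}-u^{(1)}_{j,t}\big).
$$

If more than $2k$ pairs are marked, use no further noise.

We claim that, during masking, unmarked pairs make the same observations in both executions. Suppose that this holds before round $t$. Then unmarked pairs send the same signals in round $t$. Hence $\|D_t\|\le2\beta\cdot2k/m=4\beta\alpha$, so $4\|D_t\|^2\le q\sigma^2$ and the noise is admissible. By (11) and (12), an unmarked pair without a spike again makes the same observations. This proves the claim.

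The expected total number of spikes is $mTq\le k/4$, so there are more than $k$ with probability at most $1/4$. A given pair has a spike with probability at most $Tq\le1/12$. Outside these two events, an unmodified pair stays unmarked and returns the same outputs in both executions. ∎

## Appendix E: Proof of Theorem 2(b)

*The objectives.* Let $K=\lfloor\frac14\sqrt{\kappa/n}\rfloor\ge1$, $a=R/\sqrt K$ and $d=a/(4K)$. Put $h(s)=\frac12(|s|-d)_+^2$, which is convex and $1$-smooth. Draw uniformly random orthonormal vectors $v_1,\dots,v_K\in\mathbb R^p$, and write $s_0=a$ and $s_k=\langle v_k,x\rangle$. We call $\frac L4h(s_k-s_{k-1})$ *link $k$*.

Every node has the term $\frac\mu2\|x\|^2$. In addition, core node $1$ owns the odd links and core node $2$ owns the even links. Links of equal parity act in orthogonal directions, so each $f_i$ is $(\mu+L/2)$-smooth, and hence $L$-smooth.

Projecting onto the span of the $v_k$ and clamping each $s_k$ to $[0,a]$ increases no term. So all minimizers lie in this span and have $s_k\in[0,a]$. Their norms are at most $R$, and Assumption 1 holds.

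At $x^*$, summing the optimality conditions for $s_k,\dots,s_K$ gives

$$
\frac L{4n}\,|h'(s_k-s_{k-1})|=\mu\sum_{j\ge k}s_j\le\mu Ka .
$$

Hence $|s_k-s_{k-1}|\le d+4nKa/\kappa\le a/(2K)$, and so

$$
\langle v_k,x^*\rangle\ge a/2\quad\text{for all }k. \tag{15}
$$

*The noise.* In every round, mask $D_t=\frac\beta m(u_{1,t}+u_{2,t})$ with $q=16\beta^2/(m^2\sigma^2)$. Here $q\le1$, because $\sigma^2\ge\beta/3$ and $m\ge9$. The spike coins are independent of the vectors $v_k$ and of the algorithm's draws.

Call a round a *leak* if it contains a spike. By (11), in any other round the pairs $\{1,1'\}$ and $\{2,2'\}$ affect no observation outside their own pair. Suppose that $T\le Km\sigma^2/(128\beta^2)$. The expected number of leaks is then at most $mqT\le K/8$. So with probability at least $3/4$ there are at most $K/2$ leaks.

*A truncated execution.* Fix the coins and the algorithm's draws. Let *epoch $j$* be the period in which exactly $j$ leaks have occurred. Consider the execution in which the oracles omit, during epoch $j$, all links with index above $j+1$.

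By induction on $j$, the following hold in this execution.

- At the start of epoch $j$, the states of all nodes depend only on $v_1,\dots,v_j$.
- During the epoch, the pair that owns link $j+1$ depends only on $v_1,\dots,v_{j+1}$.
- During the epoch, all other nodes depend only on $v_1,\dots,v_j$. Their oracles involve no later vector, and they hear nothing from that pair until the next leak.

Ownership alternates. So if $k$ is the first omitted link of a querying node, its query $x$ depends only on $v_1,\dots,v_{k-2}$. Given these vectors, each $v_l$ with $l\ge k-1$ is uniform on the unit sphere of a subspace of dimension at least $p-K$. By (14),

$$
\mathbb P\big(|\langle v_l,x\rangle|\ge d/2\big)\le2\exp\Big(-\frac{p-K}{128K^3B^2}\Big).
$$

The same bound holds for $\Pi_{2R}(x_3)$ and $l>j$, where $x_3$ is the output of core node $3$ and $j$ is the last epoch. There are $\mathcal O(BK^2)$ such events. By the assumption on $p$, with probability at least $3/4$ none of them occurs. In that case every omitted link vanishes near every query at which it is omitted, so the truncated execution coincides with the true one.

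*Conclusion.* With probability at least $1/2$, none of these events occurs and there are at most $K/2$ leaks. If $\|x_3\|>2R$, the error of node $3$ exceeds $R$. Otherwise $|\langle v_l,x_3\rangle|<d/2\le a/8$ for at least $K/2$ indices $l$, and (15) gives

$$
\|x_3-x^*\|\ge\frac{3a}8\sqrt{K/2}>\frac R4\ge\varepsilon .
$$

Thus for some choice of the $v_k$ the algorithm is not $\varepsilon$-accurate. It follows that $T>Km\sigma^2/(128\beta^2)\ge cS\sqrt{n\kappa}$. ∎

## Appendix F: Proof of Theorem 3

We use the two quadratic instances from Section V-A. In (a) and (b) we have $k=1$, so they differ only at node $1$. For each instance we construct a reference execution, in which the output of node $2$ has a law that does not depend on the instance.

Suppose that each true execution is within Kullback–Leibler divergence $1/18$ of its reference. By Pinsker's inequality, the two laws of that output are then within $1/3$ in total variation. Accuracy requires distance at least $1/2$, a contradiction.

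(a) In the reference, give $\xi_{i',t}$ the mean $-2\beta u_{1,t}/m$ for every $i\ne1$. This cancels $u_{1,t}$ from every observation outside the pair $\{1,1'\}$. By the chain rule, the divergence is at most

$$
Tm\,\frac{(2\beta/m)^2}{2\sigma^2}=\frac{2\beta^2T}{m\sigma^2}.
$$

Hence $T>m\sigma^2/(36\beta^2)$.

(b) The observations in a round are determined by the number of positive messages on each side. All signals are functions of the earlier counts and the algorithm's draws. In the reference, replace the message of node $1$ by a fair sign.

Since $\sigma\ge2$, each of the other $m-1$ messages on that side can be generated in two steps. With probability $1/2$ it is a fair sign. Otherwise it is positive with probability $(1+2u/\sigma)/2$. Condition on which messages are fair, say $J$ of them, and on the values of the rest.

Let $X$ count the positive signs among these $J$ messages and that of node $1$. In the reference, $X$ is binomial with parameters $J+1$ and $1/2$. The likelihood ratio of the true law is

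$$
1+\frac{u_{1,t}}\sigma\Big(\frac{2X}{J+1}-1\Big).
$$

So the $\chi^2$-divergence, and hence the Kullback–Leibler divergence, is at most $1/(\sigma^2(J+1))$. Also $\mathbb E[1/(J+1)]\le2/m$. By convexity and the chain rule, the divergence of the whole sequence of counts is at most $2T/(m\sigma^2)$. Hence $T>m\sigma^2/36$.

(c) Repeat Appendix D with a single spike coin shared by all pairs in each round, and stop masking after the first spike. Until then $\|D_t\|\le2\beta\alpha$, so we may take $q=16\beta^2\alpha^2/\sigma^2$. If $T\le\sigma^2/(48\beta^2\alpha^2)$, then with probability at least $2/3$ there is no spike, and the unmodified pairs return the same outputs in both executions. This contradicts accuracy. Since $\alpha\le6/\min\{n,N\}$, the claim follows. ∎

## References

[1] A. Reisizadeh, A. Mokhtari, H. Hassani, and R. Pedarsani, "An exact quantized decentralized gradient descent algorithm," *IEEE Trans. Signal Process.*, 2019. arXiv:1806.11536.

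[2] A. Nedić and A. Ozdaglar, "Distributed subgradient methods for multi-agent optimization," *IEEE Trans. Autom. Control*, 2009.

[3] K. Yuan, Q. Ling, and W. Yin, "On the convergence of decentralized gradient descent," *SIAM J. Optim.*, 2016.

[4] Z. Chen, N. Michelusi, T. Charalambous, and K. Huang, "Distributed consensus, optimization, and learning under communication constraints," arXiv:2611.06524, 2026.

[5] S. Magnússon, H. Shokri-Ghadikolaei, and N. Li, "On maintaining linear convergence of distributed learning and optimization under limited communication," arXiv:1902.11163, 2019.

[6] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, and S. U. Stich, "A linearly convergent algorithm for decentralized optimization: Sending less bits for free!" arXiv:2011.01697, 2020.

[7] S. Rajagopalan and L. Schulman, "A coding theorem for distributed computation," *STOC*, 1994.

[8] M. M. Vasconcelos, T. T. Doan, and U. Mitra, "Improved convergence rate for a distributed two-time-scale gradient method under random quantization," *IEEE CDC*, 2021.

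[9] H. Reisizadeh, B. Touri, and S. Mohajer, "Distributed optimization over time-varying graphs with imperfect sharing of information," arXiv:2106.08469, 2021.

[10] N. Michelusi, "Non-coherent over-the-air decentralized gradient descent," *IEEE Trans. Signal Process.*, 2024.

[11] Y. Wang, M. Wang, and X. Cao, "Noise-robust distributed optimization over directed graphs with row stochastic matrices," arXiv:2609.29481, 2026.

[12] N. Noorshams and M. J. Wainwright, "Non-asymptotic analysis of an optimal algorithm for network-constrained averaging with noisy links," arXiv:1302.2129.

[13] S. Sarkar, A. Raghuvanshi, K. Chakrabarti, and M. Baranwal, "Quantized stochastic primal-dual methods for distributed optimization under relaxed global geometry," arXiv:2606.11339, 2026.

[14] Y. Lu and C. De Sa, "Moniqua: Modulo quantized communication in decentralized SGD," *ICML*, 2020.

[15] A. T. Suresh, F. X. Yu, S. Kumar, and H. B. McMahan, "Distributed mean estimation with limited communication," *ICML*, 2017.

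[16] B. Nazer and M. Gastpar, "Computation over multiple-access channels," *IEEE Trans. Inf. Theory*, 2007.

[17] D. Zhou, P. Xu, and Q. Gu, "Stochastic nested variance reduction for nonconvex optimization," *NeurIPS*, 2018.

[18] C. Dwork, M. Naor, T. Pitassi, and G. N. Rothblum, "Differential privacy under continual observation," *STOC*, 2010.

[19] H. Lin, J. Mairal, and Z. Harchaoui, "A universal catalyst for first-order optimization," *NeurIPS*, 2015.

[20] X. Huang, Y. Chen, W. Yin, and K. Yuan, "Lower bounds and nearly optimal algorithms in distributed learning with communication compression," *NeurIPS*, 2022.

[21] L. Boczkowski, O. Feinerman, A. Korman, and E. Natale, "Limits for rumor spreading in stochastic populations," *ITCS*, 2018.

[22] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives," *NeurIPS*, 2016.

[23] M. Schmidt, N. Le Roux, and F. Bach, "Convergence rates of inexact proximal-gradient methods for convex optimization," *NeurIPS*, 2011.

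[24] I. Pinelis, "Optimum bounds for the distributions of martingales in Banach spaces," *Ann. Probab.*, 1994.

[25] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford University Press, 2013.

[26] K. Ball, "An elementary introduction to modern convex geometry," in *Flavors of Geometry*. Cambridge University Press, 1997.
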